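\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}

\title{A short certification of motion planning among separated smooth obstacles with a single depth beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skouloudis and Megretski consider a planar agent with constant speed and turning radius $r_0/5$, which knows its own state and sees unknown obstacles through one beam of length $4r_0/5$. The obstacles are smooth, lie at least $8r_0/5$ apart, have an outer tangent disc of radius $r_0$ at every boundary point, and stay a beam length away from the start and the target. We give a short elementary proof of their theorem that the agent can be steered to the target without collision in spite of sensor noise. The proof uses a different controller, which never turns the sensor and remembers the places it has visited. It reaches the target exactly and tolerates any depth error up to $r_0/10$.
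\end{abstract}

\section{Problem Setup}\label{sec:setup}

An agent travels through the plane and must get to the origin without touching any of a family of fixed obstacles, of which it has no map. The model and its constants are those of Skouloudis and Megretski \cite{SM}. The obstacles $K_i$ are disjoint closed regions, each bounded by a regular simple closed $C^1$ curve. We write $n_p$ for the outward unit normal at a boundary point $p$, $B(y,r)$ for an open disc, and $\dist$ for the infimum of the distances between points of two sets. A length $r_0>0$ is given.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $\dist(K_i,K_j)\ge\frac85 r_0$ whenever $i\ne j$.
\item If $p\in\partial K_i$, the disc $B(p+r_0n_p,r_0)$ does not meet $\partial K_i$.
\end{enumerate}
\end{assumption}

Condition (i) is written in \cite{SM} with the Hausdorff distance, which taken literally would admit two discs that almost touch. We read it as a bound on the gap, since it serves there to keep other obstacles out of range while one is being followed. The boundaries in \cite{SM} also have curvature at most $1/r_0$ in absolute value, which we shall not need.

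The position $x$ and velocity $v$ of the agent obey
\begin{equation}\label{eq:dyn}
\dot x=v,\qquad \dot v=\frac{v_0}{r_0}\,u\,Sv,\qquad |v|=v_0,\qquad |u|\le 5,
\end{equation}
where $u$ is the control and $S$ is the anticlockwise quarter turn. The least turning radius is therefore $r_a=r_0/5$.

The sensor is a beam of length $d_m=\frac45r_0$ that leaves $x$ at an angle $\phi$ to $v$, where $\phi(0)=0$, $\dot\phi=u_s$ and $|u_s|\le v_0/(10r_0)$. The depth $d$ is the distance along the beam to the first obstacle point, or $d_m$ if there is none. Noise is \emph{bounded by $\delta$} if every reading differs from $d$ by at most $\delta$; it is otherwise arbitrary. The sensor also reports the angle at which the beam meets the obstacle, and we ignore this output. As in \cite{SM}, the controller has access to $x$, $v$ and a clock. The task is to choose $u$ and $u_s$ causally, with finitely many mode switches, so that the agent arrives safely.

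\section{Control Algorithm}\label{sec:control}

We steer the centre of the agent's left turning circle, which we call the \emph{pivot}. Unlike the agent, the pivot can stand still and can set off in any direction. While it stands still, a beam pointing straight ahead sweeps a whole annulus around it, and so tests whether a further step is safe. The problem thus becomes a search on a square lattice. This takes the place of the tracking, locking and unlocking phases of \cite{SM}, together with their Lyapunov functions and nominal trajectories.

Several ingredients are borrowed. Schouwenaars, How and Feron \cite{SHF} keep a vehicle that cannot stop safe by means of loiter circles, and Lim et al.\ \cite{Lim} test such a circle on a known map by the clearance of its centre. The search is best-first search \cite{DM}, carried out by a travelling agent as in \cite{PHA}. Fridovich-Keil, Fisac and Tomlin \cite{FFT} also grow a graph of safely reachable states, using exact sensing and random sampling. The route in \S\ref{sec:routing} adapts the line-and-boundary paths of Lumelsky and Stepanov \cite{LS}. Apart from \cite{SM}, the closest theorem we know is due to Matveev, Hoy and Savkin \cite{MHS}, whose vehicle senses its distance to the nearest point of a single obstacle and slides along curves equidistant from it. No result of these papers is used below.

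\subsection{Controller Modes}\label{sec:modes}

Choose units in which $r_a=v_0=1$. Then $r_0=5$, $d_m=4$, and obstacles are at least $8$ apart. We set $u_s=0$, so the beam always points along $v$. The pivot is $c=x+Sv$. Since $S^2=-I$, equation \eqref{eq:dyn} gives
\begin{equation}\label{eq:pivot}
\dot c=\Bigl(1-\frac u5\Bigr)v,\qquad |x-c|=1 .
\end{equation}
There are two modes. When \emph{circling} ($u=5$), the pivot is at rest and $v$ rotates anticlockwise at unit rate. When \emph{advancing} ($u=0$), $v$ is constant and $\dot c=v$. From them we build three manoeuvres.

To \emph{move} to a point $y\neq c$, circle until $v$ has the direction of $y-c$, then advance for time $|y-c|$. The pivot travels along the straight segment to $y$, and the time taken is less than $2\pi+|y-c|$.

To \emph{scan}, circle for time $2\pi$. The scan \emph{succeeds} if every depth reading during it is at least $5/2$.

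To \emph{dock}, starting from $c=0$, circle until the first time $\tau$ for which $t_*=\tau+1+3\pi/2$ is a multiple of $2\pi$. Then advance for time $1$, and circle for ever after. If $e=v(\tau)$, then $c=v=e$ at time $\tau+1$. Three quarter turns later $Sv=S^4e=e$, so $x=c-Sv=0$. Hence
\begin{equation}\label{eq:dock}
x(t)=0\quad\text{for every multiple $t$ of $2\pi$ with } t\ge t_* .
\end{equation}

Call the points of $\mathbb Z^2$ \emph{nodes}, and call two nodes \emph{neighbours} if they are at distance $1$. Algorithm~\ref{alg} grows a tree $G$ of nodes, some of which it marks as \emph{accepted}. A \emph{candidate} is a node outside $G$ that has an accepted neighbour. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State Move to a node $z_0$ nearest to $x(0)$. Put $G=\{z_0\}$ and accept $z_0$.
\While{$c\ne0$}
\State Choose a candidate $z$ with least $|z|$.
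\State Attach $z$ to $G$ by an edge to one accepted neighbour.
\State Go to $z$ along the path in $G$, making one move for each edge.
\State Scan, and accept $z$ if the scan succeeds.
\EndWhile
\State Dock.
\end{algorithmic}
\end{algorithm}

The analysis rests on two facts about the \emph{clearance} $D(y)=\dist(y,\bigcup_iK_i)$, which is a $1$-Lipschitz function (or $+\infty$ if there are no obstacles). They are derived in \S\ref{sec:scanning} and \S\ref{sec:routing}.

\begin{lemma}[Scanning]\label{lem:scan}
Consider a scan with pivot $z$, where $D(z)>1$, and with noise bounded by $1/2$. If it succeeds, then $D(z)\ge\sqrt5$. If $D(z)\ge\sqrt{10}$, then it succeeds.
\end{lemma}

Let $\sigma$ be the segment from $x(0)$ to $0$. By Assumption~\ref{ass}(i), only finitely many curves $\partial K_i$ come within $d_m$ of $\sigma$. Let $\Lambda$ be the largest of their diameters, or $0$ if there are none.

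\begin{lemma}[Routing]\label{lem:route}
Let Assumption~\ref{ass} hold, let $D(x(0))\ge4$ and $D(0)\ge4$, and let $R\ge|x(0)|+\Lambda+9$. Then $z_0$ is joined to $0$ by a chain of neighbouring nodes $z$, all of which satisfy $D(z)\ge\sqrt{10}$ and $|z|\le R$.
\end{lemma}

\section{Main Result}\label{sec:main}

Theorem 1 of \cite{SM} asserts that, when $B(0,d_m)$ and $B(x(0),d_m)$ are free of obstacles, the controlled agent safely enters any given disc $B(0,\epsilon)$ in finite time, provided the noise is small enough. We prove this guarantee with Algorithm~\ref{alg} as the controller; \S\ref{sec:examples} explains why the controller printed in \cite{SM} has to be changed in any case. The statement is in the original units.

\begin{theorem}\label{thm}
In the model of \S\ref{sec:setup}, let Assumption~\ref{ass} hold, let no obstacle meet $B(0,d_m)$ or $B(x(0),d_m)$, and let the noise be bounded by $\delta=r_0/10$. Then Algorithm~\ref{alg} switches mode finitely often and keeps the agent at distance at least $(\sqrt5-2)r_a$ from every obstacle for all $t\ge0$. Moreover, for any integer $R\ge(|x(0)|+\Lambda)/r_a+9$,
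\[
x(T)=0\qquad\text{at}\qquad T=4\pi(2R+1)^4\,\frac{r_a}{v_0}.
\]
In particular, $x(T)\in B(0,\epsilon)$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
We use the units of \S\ref{sec:modes}, in which $\delta=1/2$.

\emph{Safety.} By induction, every accepted node has clearance at least $\sqrt5$. Indeed, $D(z_0)\ge4-1/\sqrt2>\sqrt5$. Any later node $z$ has an accepted neighbour, so $D(z)\ge\sqrt5-1>1$. Lemma~\ref{lem:scan} therefore applies to its scan, and $z$ is accepted only if $D(z)\ge\sqrt5$.

Every edge of $G$ has an accepted end, so during the loop the pivot is within $1$ of an accepted node. During the first move it is within $1$ of $x(0)$, and during docking it is within $1$ of $0$. By \eqref{eq:pivot}, the agent is thus always within $2$ of a point of clearance at least $\sqrt5$. Hence $D(x)\ge\sqrt5-2$.

\emph{Termination.} At the start of any round, $G$ contains $z_0$ but not $0$. Consider the first node outside $G$ on the chain of Lemma~\ref{lem:route}. Its predecessor is in $G$ and has clearance at least $\sqrt{10}$, so it was accepted, either in line 1 or by Lemma~\ref{lem:scan}. Thus there is a candidate of norm at most $R$, and the node chosen also has norm at most $R$. It follows that $G$ never has more than $N=(2R+1)^2$ nodes. Each round adds a node, so the loop ends after at most $N-1$ rounds. In particular $u$ is piecewise constant with finitely many switches, each determined by past readings, and the trajectory is a well-defined succession of arcs and segments.

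\emph{Arrival.} A round consists of at most $N-1$ unit moves and one scan, each lasting less than $8$. The first move and the docking up to time $t_*$ together last less than $21<8N$. Hence $t_*<8N^2<4\pi N^2=T$, and \eqref{eq:dock} gives $x(T)=0$.
\end{proof}

The bound $\delta$ is independent of $\epsilon$, of the initial state and of the obstacles. The time $T$ is independent of $\epsilon$ and of the noise. It must depend on $|x(0)|$, because the speed is fixed. The controller knows neither $\Lambda$ nor $R$. It does store the tree $G$, whereas the controller of \cite{SM} keeps only a few numbers, and we make no claim that its paths are short.

\section{Examples}\label{sec:examples}

We close with two cases that can be followed by hand. Neither is needed for the proof.

In an empty plane with $r_a=v_0=1$ and $x(0)=(-n,0)$, $n$ a positive integer, every scan succeeds and the pivot steps along the axis. Each round after the first lasts $1+2\pi$, so scanning slows the agent by a factor of about $7.3$. In exchange, the proved tolerance to depth error is $0.1r_0$, against the $0.0075r_0$ observed in the simulations of \cite{SM}.

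Next, let the only obstacle be the horseshoe formed by the points within $2r_0$ of the arc
\[
\{10r_0(\cos\theta,\sin\theta):-\pi/4\le\theta\le5\pi/4\},
\]
and let $x(0)=(-20r_0,0)$ and $v(0)=(v_0,0)$. Assumption~\ref{ass} and the curvature bound of \cite{SM} hold, and by Theorem~\ref{thm} our agent finds the opening. The rule in \cite[\S2.1]{SM} leaves an obstacle on returning to the line through $x(0)$ and $0$, and resumes the heading $v(0)$. Suppose that each of its modes works as intended, and reflect the horseshoe in the horizontal axis if necessary, so that the agent turns away from the opening. It then follows the outer wall to about $(12r_0,0)$ and departs to the right for ever. What is missing is a test of progress towards the target, such as the one in \cite{LS}. Separately, the locking phase in \cite[\S A.2]{SM} asks for a sensor rate above $37v_0/r_0$, while the model allows $v_0/(10r_0)$. For these reasons we take the content of the theorem in \cite{SM} to be that an admissible controller with the stated guarantee exists, and we do not certify the particular feedback laws given there.

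\appendix
\section{Derivations}

\subsection{Scanning}\label{sec:scanning}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
The point at depth $s$ on the beam is $x+sv=z+(sv-Sv)$. As $v$ makes a full turn, this point runs over the whole circle of radius $\sqrt{1+s^2}$ about $z$.

If the scan succeeds, then $d\ge2$ throughout, so the circles with $0\le s<2$ meet no obstacle. They fill the annulus $1\le|y-z|<\sqrt5$. Since $D(z)>1$, we get $D(z)\ge\sqrt5$.

If $D(z)\ge\sqrt{10}$, the circles with $0\le s<3$ meet no obstacle. Then $d\ge3$ throughout, and every reading is at least $5/2$.
\end{proof}

\subsection{Routing}\label{sec:routing}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
We find a path of clearance $4$ and round it to the lattice. Put
\[
U_i=\{y:\dist(y,K_i)<4\},\qquad \Gamma_i=\{p+4n_p:p\in\partial K_i\}.
\]
The set $\Gamma_i$ is a continuous image of $\partial K_i$, so it is path-connected. It contains $\partial U_i$: if $y\in\partial U_i$ and $p$ is a nearest point of $K_i$, then $y-p$ is an outward normal of length $4$.

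We also have $D\ge4$ on $\Gamma_i$. Indeed, the disc $B(p+5n_p,5)$ misses $\partial K_i$ by Assumption~\ref{ass}(ii) and contains points outside $K_i$, so it misses $K_i$. So does its subset $B(p+4n_p,4)$. Every other obstacle is at least $8$ from $p$, hence at least $4$ from $p+4n_p$.

The ends of $\sigma$ lie in no $U_i$. If $\sigma$ meets $U_i$, the first and last points of the closure of $\sigma\cap U_i$ therefore lie in $\partial U_i\subset\Gamma_i$. In particular $\partial K_i$ comes within $4$ of $\sigma$, so there are finitely many such $i$, and for each of them $\Gamma_i$ lies within $|x(0)|+4+\Lambda+4\le R-1$ of the origin. Choose one such $i$, and replace the part of $\sigma$ between those two points by a path in $\Gamma_i$. The two remaining segments miss $U_i$, and their ends have clearance at least $4$, so they can be treated in the same way. By induction on the number of sets $U_j$ that a segment meets, we obtain a path $P$ from $x(0)$ to $0$ with
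\[
D(y)\ge4\quad\text{and}\quad|y|\le R-1\qquad\text{for all }y\in P.
\]

Let $Q$ be the finite set of nodes $z$ whose cells $z+[-\frac12,\frac12]^2$ meet $P$. It contains $z_0$ and $0$. Each $z\in Q$ is within $1/\sqrt2$ of $P$, so $|z|\le R$ and $D(z)\ge4-1/\sqrt2>\sqrt{10}$.

It remains to see that $Q$ is connected by steps between neighbours. The cells containing a given point of $P$ belong to one node, to two neighbours, or to the four nodes around a corner. In each case these nodes lie in a single component of $Q$. The cells of the different components thus divide $P$ into finitely many disjoint non-empty closed sets. Since $P$ is connected, there is only one component.
\end{proof}

\end{document}
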